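\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\avt}{\frac{1}{T}\sum_{t=1}^T}
\newcommand{\ES}{\mathcal E_{S}}
\newcommand{\EC}{\mathcal E_{C}}
\newcommand{\ECL}{\mathcal E_{CL}}
\newcommand{\thetacl}{\theta_t^\dag}
\newcommand{\thetac}{\hat\theta_{c}}
\newcommand{\thetastar}{\theta_t^\star}
\newcommand{\thetahat}{\hat\theta_t}
\newcommand{\thetage}{\theta_g^\dag}

\begin{document}

\title{A Short Proof of the Cross-Learning Theorem via Its Two Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The means of several data sources can be estimated one at a time or pooled into a single value. Cross-learning interpolates between these options by confining the estimates to a ball with a free center and a prescribed radius. Agorio \emph{et al.} showed that, under Gaussian noise and with the best radius, it has strictly smaller mean squared error than both. This paper proves their theorem in a few lines. On every dataset the best radius does at least as well as the better of the two extreme estimators, and each extreme beats the other with positive probability. The proof needs no Lagrange multipliers, error expansions, or Gaussian integrals. An additional short argument gives a stronger conclusion, namely that one deterministic radius improves on both extremes at once.
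\end{abstract}

\section{Introduction}
\label{sec:intro}

When several related quantities must be estimated from few samples, one has to decide how much data to share among them. A \emph{separate} estimate for each source is unbiased but noisy. A single \emph{consensus} estimate averages out more of the noise but ignores the differences between sources. Multi-task learning \cite{caruana} looks for useful compromises between the two.

The value of such compromises has long been known. Stein \cite{stein} showed that the sample means of three or more Gaussian sources can be improved by estimating them jointly, and Hoerl and Kennard \cite{hoerl} showed that some positive ridge penalty always lowers the mean squared error of least squares. For multi-task mean estimation, Feldman \emph{et al.} \cite{feldman} penalize pairwise differences between the estimates, while Duan and Wang \cite{duan} penalize their distances to a common center.

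\emph{Cross-learning} uses a constraint instead of a penalty, requiring all estimates to lie within distance $\epsilon$ of a center. Cervi\~no \emph{et al.} \cite{cervino} treated two scalar Gaussian means by computing the mean squared error in closed form. Agorio \emph{et al.} \cite[Theorem~1]{agorio} then showed, for any number of tasks and any dimension, that the best $\epsilon$ strictly improves on both the separate and the consensus estimators. Theirs is the only proof of the general statement that we know. It rests on four lemmas and three propositions, which describe the solution through its Lagrange multipliers, expand the error at $\epsilon=0$, find the sign of a Gaussian integral in polar coordinates, and bound the effect of projecting onto a ball with a random center.

This paper makes two contributions. First, Section~\ref{sec:analysis} proves the same theorem without any of those steps. We retain two ideas from \cite{agorio}: the extreme values of $\epsilon$ give the two baseline estimators, and an inequality that is strict with positive probability is strict in expectation. The new observation is that \emph{each baseline supplies the strict improvement over the other}, so intermediate values of $\epsilon$ need not be analyzed. Second, Section~\ref{sec:fixed} shows that a single deterministic $\epsilon$ beats both baselines, whereas the theorem of \cite{agorio} lets $\epsilon$ vary with the dataset. The first result does not depend on the second.

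\section{Multi-Task Mean Estimation}
\label{sec:model}

We work in the model of \cite[Section~III]{agorio}. There are $T\geq2$ tasks with deterministic parameters $\theta_1^\star,\ldots,\theta_T^\star\in\reals^d$, and task $t$ provides $N_t\geq1$ samples
\begin{align}\label{eq:model}
y_{tn}=\thetastar+\nu_{tn},\quad n=1,\ldots,N_t,
\end{align}
where the $\nu_{tn}\sim\mathcal N(0,\sigma^2\mathbb I)$ are independent and $\sigma>0$. The sizes $N_t$ may differ. The separate and consensus estimators are, respectively,
\begin{align}
\thetahat=\frac{1}{N_t}\sum_{n=1}^{N_t}y_{tn},\qquad \thetac=\avt\thetahat .
\end{align}
We drop the task index to denote a whole array, as in $\hat\theta=(\hat\theta_1,\ldots,\hat\theta_T)$. Since $\hat\theta$ is a nondegenerate Gaussian vector, it falls in any given nonempty open subset of $\reals^{dT}$ with positive probability.

\subsection{The Cross-Learning Estimator}

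The estimator $\thetahat$ has no bias and variance $d\sigma^2/N_t$. Consensus divides the average variance by $T$, but incurs the bias $\theta_c^\star-\thetastar$, where $\theta_c^\star=(1/T)\sum_t\thetastar$. Cross-learning trades one effect against the other through a radius $\epsilon>0$, by solving
\begin{align}
(\theta^\dag,\thetage)\in\argmin_{\theta,\,\theta_g}\ &\sum_{t=1}^T\|\thetahat-\theta_t\|^2
\label{prob:CL}\tag{$\text{P}_{\text{CL}}$}\\
\text{subject to }\ &\|\theta_t-\theta_g\|\leq\epsilon,\quad t=1,\ldots,T.\nonumber
\end{align}
The estimates $\thetacl=\thetacl(\epsilon)$ exist and are unique. This routine fact is checked in the Appendix, along with the existence of the expectations below. The center $\thetage$ need not be unique, and any optimal one may be used.

\section{Performance Analysis}
\label{sec:analysis}

As in \cite{agorio}, the three estimators are scored on a given dataset by
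\begin{align}
\ES&=\avt\|\thetahat-\thetastar\|^2,\\
\EC&=\avt\|\thetac-\thetastar\|^2,\\
\ECL(\epsilon)&=\avt\|\thetacl(\epsilon)-\thetastar\|^2.
\end{align}
We first check that cross-learning can match either baseline.

\begin{proposition}\label{prop:endpoints}
For every dataset,
\begin{align}\label{eq:endpoints}
\inf_{\epsilon>0}\ECL(\epsilon)\leq\min\{\ES,\EC\}.
\end{align}
\end{proposition}

\begin{proof}
If $\epsilon>\max_t\|\thetahat\|$, then $\theta=\hat\theta$, $\theta_g=0$ is feasible and has zero cost, so $\ECL(\epsilon)=\ES$.

For any $\epsilon$, adding a common vector to $\theta_1,\ldots,\theta_T,\theta_g$ preserves the constraints. The gradient of the cost with respect to this vector must vanish at the optimum, so $\sum_t(\thetacl-\thetahat)=0$, that is,
\begin{align}\label{eq:mean}
\avt\thetacl=\thetac .
\end{align}
The points $\thetacl$ lie in a ball of radius $\epsilon$, and hence so does their average. Thus $\|\thetacl-\thetac\|\leq2\epsilon$ for all $t$, and $\ECL(\epsilon)\to\EC$ as $\epsilon\to0$.
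\end{proof}

Next, we check that neither baseline wins on all datasets.

\begin{proposition}\label{prop:signs}
The event $\EC<\ES$ has positive probability. If the $\thetastar$ are not all equal, so does the event $\ES<\EC$.
\end{proposition}

\begin{proof}
Both events are open sets of values of $\hat\theta$, so it is enough to find a point in each. For $u\in\reals^d$ take
\begin{align*}
\hat\theta=\theta^\star+(u,-u,0,\ldots,0).
\end{align*}
Then $\thetac=\theta_c^\star$ for every $u$, and
\begin{align*}
\ES=\frac{2}{T}\|u\|^2,\qquad \EC=\avt\|\theta_c^\star-\thetastar\|^2 .
\end{align*}
A large $u$ gives $\EC<\ES$. If the $\thetastar$ are not all equal, $u=0$ gives $\ES=0<\EC$.
\end{proof}

Together these two facts give the theorem.

\begin{theorem}[{\cite[Theorem~1]{agorio}}]\label{thm:main}
Under the model \eqref{eq:model}, if the $\thetastar$ are not all equal, then
\begin{align}
\E\Big[\inf_{\epsilon>0}\ECL(\epsilon)-\EC\Big]&<0,\label{eq:beatsC}\\
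\E\Big[\inf_{\epsilon>0}\ECL(\epsilon)-\ES\Big]&<0.\label{eq:beatsS}
\end{align}
Inequality \eqref{eq:beatsS} also holds when the $\thetastar$ are all equal.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:endpoints}, both quantities in brackets are at most zero, the first is negative when $\ES<\EC$, and the second is negative when $\EC<\ES$. By Proposition~\ref{prop:signs}, these events have positive probability in the stated cases.
\end{proof}

The hypotheses lose no generality. In \cite{agorio} the parameters are assumed to be distinct (see the proof of Proposition~3 there), and we only ask that two of them differ. This much is necessary for \eqref{eq:beatsC}. Indeed, if all $\thetastar$ coincide, then \eqref{eq:mean} gives
\begin{align*}
\ECL(\epsilon)=\EC+\avt\|\thetacl-\thetac\|^2\geq\EC
\end{align*}
for every $\epsilon$. Likewise, \eqref{eq:beatsS} fails if $T=1$, when the three estimators agree, or if $\sigma=0$, when $\ES=0$.

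\section{Cross-Learning with a Deterministic Radius}
\label{sec:fixed}

The proof of Theorem~\ref{thm:main} is complete, and it used the freedom, granted by the statement, to choose $\epsilon$ separately for each dataset. One may ask whether the gain survives when $\epsilon$ is fixed in advance. This was shown for two scalar tasks in \cite{cervino}, and for the comparison with consensus in \cite[Proposition~1]{agorio}. We now prove it in general against both baselines.

For arrays $v,w\in(\reals^d)^T$ write $\langle v,w\rangle=(1/T)\sum_tv_t^\top w_t$, $|v|^2=\langle v,v\rangle$, and $\bar v=(1/T)\sum_tv_t$. We measure the spread of an array by the seminorm
\begin{align}
h(v)=\avt\|v_t-\bar v\|,
\end{align}
and denote the noise in the sample means by $z=\hat\theta-\theta^\star$.

The comparison with consensus uses two standard devices. One is to test a least-squares solution against a feasible competitor, as in the basic inequality of \cite{vandegeer}. The other is that shifting symmetric noise cannot reduce its expected seminorm, an elementary relative of Anderson's inequality \cite{anderson}. Both steps are carried out in full.

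\begin{proposition}\label{prop:fixedC}
Let $\delta=\E[h(\hat\theta)-h(z)]$. For every $\epsilon>0$,
\begin{align}\label{eq:fixedC}
\E[\ECL(\epsilon)-\EC]\leq\epsilon^2-2\delta\epsilon .
\end{align}
Moreover, $\delta>0$ if the $\thetastar$ are not all equal.
\end{proposition}

\begin{proof}
Put $w_t=\thetacl-\thetac$ and $r_t=\thetahat-\thetac$, and choose unit vectors $e_t$ with $r_t=\|r_t\|e_t$. The point $\theta_t=\thetac+\epsilon e_t$, $\theta_g=\thetac$ is feasible for \eqref{prob:CL}. Hence $|r-w|^2\leq|r-\epsilon e|^2$, which expands to
\begin{align*}
|w|^2-2\langle w,r\rangle\leq\epsilon^2-2\epsilon h(\hat\theta).
\end{align*}
The $w_t$ sum to zero by \eqref{eq:mean}, and so do the $z_t-\bar z$. Therefore
\begin{align*}
\langle w,z\rangle&=\avt w_t^\top(z_t-\bar z)\\
&=\avt(\thetacl-\thetage)^\top(z_t-\bar z)\leq\epsilon h(z).
\end{align*}
Since $\thetac-\thetastar=z_t-r_t$, these two bounds give
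\begin{align*}
\ECL(\epsilon)-\EC&=|w|^2+2\langle w,z-r\rangle\\
&\leq\epsilon^2-2\epsilon\big(h(\hat\theta)-h(z)\big),
\end{align*}
and \eqref{eq:fixedC} follows by taking expectations. Finally, $z$ and $-z$ have the same law and $h$ is even, so
\begin{align*}
2\delta=\E\big[h(z+\theta^\star)+h(z-\theta^\star)-2h(z)\big].
\end{align*}
The integrand is continuous, and it is nonnegative by the triangle inequality. At $z=0$ it equals $2h(\theta^\star)$, which is positive if the $\thetastar$ are not all equal. In that case $\delta>0$.
\end{proof}

The comparison with the separate estimator uses the familiar fact that projecting onto a convex set containing the truth cannot increase the error. In \cite[Proposition~2]{agorio} this is applied task by task, to a ball with a random center. We apply it once, to the deterministic convex set
\begin{align*}
\mathcal K_\epsilon=\Big\{\theta:\ \max_t\|\theta_t-\theta_g\|\leq\epsilon\text{ for some }\theta_g\in\reals^d\Big\}.
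\end{align*}

\begin{proposition}\label{prop:fixedS}
If $\epsilon>0$ and $\theta^\star\in\mathcal K_\epsilon$, then
\begin{align}
\E[\ECL(\epsilon)-\ES]<0 .
\end{align}
\end{proposition}

\begin{proof}
The array $\theta^\dag$ is the point of $\mathcal K_\epsilon$ nearest to $\hat\theta$, and the segment from $\theta^\dag$ to $\theta^\star$ lies in $\mathcal K_\epsilon$. Hence $\langle\hat\theta-\theta^\dag,\theta^\dag-\theta^\star\rangle\geq0$, and
\begin{align*}
\ES=|\hat\theta-\theta^\star|^2\geq|\hat\theta-\theta^\dag|^2+\ECL(\epsilon).
\end{align*}
With positive probability $\|\hat\theta_1-\hat\theta_2\|>2\epsilon$. On this event $\hat\theta\notin\mathcal K_\epsilon$, so $|\hat\theta-\theta^\dag|>0$.
\end{proof}

It remains to beat whichever baseline is better on average, which is the case split also used in \cite{agorio}.

\begin{theorem}\label{thm:fixed}
Under the model \eqref{eq:model}, if the $\thetastar$ are not all equal, there is a deterministic $\epsilon>0$ such that
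\begin{align}
\E[\ECL(\epsilon)]<\min\big\{\E[\EC],\,\E[\ES]\big\}.
\end{align}
\end{theorem}

\begin{proof}
If $\E[\EC]\leq\E[\ES]$, take $\epsilon=\delta$ in Proposition~\ref{prop:fixedC}. Otherwise take $\epsilon=\max_t\|\thetastar-\theta_c^\star\|$ in Proposition~\ref{prop:fixedS}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We derived the cross-learning theorem of \cite{agorio} from two facts: the estimator connects consensus to separate estimation, and each of these sometimes beats the other. We also showed that a deterministic radius suffices. Gaussianity played a small role. Theorem~\ref{thm:main} used only that $\hat\theta$ has full support and finite second moments, and Theorem~\ref{thm:fixed} used in addition that the noise is symmetric. As in \cite{agorio}, the favorable radius depends on the unknown parameters, so neither theorem provides a rule for selecting it from data alone.

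\appendix[Existence and Integrability]

The set $\mathcal K_\epsilon$ is the sum of the linear subspace $\{(g,\ldots,g):g\in\reals^d\}$ and the compact convex set $\{\theta:\max_t\|\theta_t\|\leq\epsilon\}$. It is therefore nonempty, closed, and convex. Problem \eqref{prob:CL} asks for the Euclidean projection $\theta^\dag$ of $\hat\theta$ onto this set, which exists, is unique, and is continuous in $\hat\theta$.

Each $\ECL(\epsilon)$ is thus a continuous function of $\hat\theta$, so the infimum over $\epsilon$ is upper semicontinuous and hence measurable. The errors $\ES$ and $\EC$ are integrable because they are quadratic in $\hat\theta$. Finally, $0\leq\inf_{\epsilon>0}\ECL(\epsilon)\leq\ES$ by \eqref{eq:endpoints}, and the bound $\|\thetacl-\thetac\|\leq2\epsilon$ gives $0\leq\ECL(\epsilon)\leq2\EC+8\epsilon^2$, so these quantities are integrable too.

\end{document}
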